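# Implementing Averages by Backward Induction in Facility Location Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In facility location games, strategy-proofness excludes every ordered weighted average (OWA) except the order statistics, and non-obvious manipulability excludes every OWA that gives agents their individual fair share. We ask which rules can instead be reached by backward induction in a finite game of perfect information, without money or lotteries. Agents have Euclidean preferences and know one another's peaks, and the game may use locations outside the inhabited region as threats. For continuous, Pareto efficient rules on compact domains, implemented to arbitrary precision, we give a complete answer. In dimension two or more, every such rule is implementable. On a line, such a rule is implementable if and only if it avoids one explicit obstruction, called a blocking cover. For OWAs this becomes a necessary and sufficient inequality on the weights. The standard average and all trimmed means satisfy it, while the center satisfies it only for at most three agents.

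## 1 Introduction

| Locations the game may use | Implementable OWAs | Standard average | Olympic average ($n\ge4$) | Center |
|---|---|---|---|---|
| $[0,1]$ (Proposition 15) | at most the order statistics | no | no | no |
| the line (Theorem 13) | exactly those satisfying (3) | yes | yes | iff $n\le3$ |
| the plane (Theorem 4) | all | yes | yes | yes |

*Table 1. Implementation to arbitrary precision, for $n\ge2$ agents with peaks in $[0,1]$.*

A group that has to agree on a location, a score or a budget often takes an average. Mechanism design offers little support for this practice. On a line, the unanimous strategy-proof rules are the generalized medians [6, 15]. If the average is used anyway, agents exaggerate, and the equilibrium outcome is again a generalized median [3, 18].

Yoshida, Kimura, Todo and Yokoo [22] examined whether non-obvious manipulability [19], a weaker requirement, rescues Yager's OWAs [21]. It rescues the Olympic average, but no OWA that satisfies individual fair share. In particular, it fails for the standard average, which is the only proportionally fair OWA. They also asked for characterizations in the manner of Moulin's, and pointed out that their analysis relies on costs being distances.

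This paper shows that distance-based costs allow incentives and fairness to be reconciled, once agents move in turn. Such an agent is indifferent between a location and its mirror image about her peak, while other agents generally are not. She can therefore be offered a small gain that imposes a large loss on someone else. Chains of these offers can do the work that fines do in mechanisms with money.

There are three main results.

1. In $\mathbb R^d$ with $d\ge2$, every unanimous rule on a finite domain is implemented exactly by a finite game of perfect information. Every continuous efficient rule on a compact domain is implemented to arbitrary precision (Theorem 4).
2. On the line, a continuous efficient rule on a compact domain is implementable to arbitrary precision if and only if it has no *blocking cover* (Theorem 7). Informally, a blocking cover consists of disjoint coalitions whose vetoes, taken together, exclude too much.
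3. For OWAs on the line, this condition is an explicit inequality (Theorem 13). The same inequality shows that, for $p>1$, the location minimizing the $L_p$ norm of the costs is implementable for all $n$ exactly when $p\le2$.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 treats two agents and reduces the general problem to finitely many profiles. Sections 5 and 6 deal with higher dimensions and the line. Section 7 turns to OWAs, and Section 8 discusses limitations.

## 2 Literature Review

Moulin [15] characterized strategy-proof rules for single-peaked preferences, and Border and Jordan [6] treated distance-based preferences. Aziz, Lam, Suzuki and Walsh [4] showed that no deterministic strategy-proof rule agrees with the average even on two-point profiles, and they obtained the average in expectation by a lottery. Deterministic strategy-proof rules lose a factor of 2 for the maximum cost [17]. For the social cost, the optimal factor over all populations and dimensions is $\sqrt{6\sqrt3-8}$ [10]. Gomes et al. [8] improve the maximum-cost ratio by building the facility off the agents' line. Our games also use extra room, but only for threats.

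Subgame-perfect implementation was developed by Moore and Repullo [13], Abreu and Sen [1] and Vartiainen [20]. Their general mechanisms use simultaneous moves and devices such as integer games. The simple sequential mechanism of [13] uses transfers.

Finite games of perfect information are much more restrictive, and their study goes back to work on sophisticated voting [14]. The closest predecessor is Herrero and Srivastava [9], who give an abstract, recursive characterization for finite environments. Dutta and Sen [7] study Condorcet rules. To our knowledge, no explicit criterion was known for facility location.

Several ideas below have antecedents.

- Letting each agent announce an entire profile is due to Maskin [11].
- Lemma 3 is in the spirit of the lattice Stone–Weierstrass theorem and Baker–Pixley interpolation [5].
- The chains of offers in Section 5 resemble the test sequences of [1, 13] and McKelvey's agenda paths [12].
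- The necessity of our condition refines the principle that disjoint coalitions cannot enforce disjoint sets of outcomes [16].

All proofs are self-contained.

## 3 Model

Let $N=\{1,\dots,n\}$ with $n\ge2$. A *profile* $x=(x_i)_{i\in N}$ lists the agents' peaks in $\mathbb R^d$. Agent $i$ *prefers* $a$ to $b$ if $|a-x_i|<|b-x_i|$. A profile is *unanimous* if all its peaks coincide. A *rule* is a map $f:D\to\mathbb R^d$ on a set $D$ of profiles.

**Definition 1 (Efficiency and Unanimity).** A rule is *efficient* if $f(x)$ always lies in the convex hull of the peaks. It is *unanimous* if it returns the common peak at every unanimous profile in $D$.

For Euclidean preferences, this notion of efficiency coincides with Pareto efficiency.

**Definition 2 (OWA).** Given nonnegative weights $w_1,\dots,w_n$ with sum one, the OWA on $[0,1]^n$ is $f(x)=\sum_jw_jx_{(j)}$, where $x_{(1)}\le\dots\le x_{(n)}$ are the sorted peaks.

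The *standard average* has equal weights. A *trimmed mean* discards the $k<n/2$ lowest and the $k$ highest peaks and averages the rest; $k=1$ gives the *Olympic average*. The *center* has $w_1=w_n=1/2$.

### 3.1 Sequential Mechanisms

A *game* is a finite rooted tree with an agent at each inner node and a location at each leaf. The agents know the profile, and the designer does not.

The set $G(x)$ of *outcomes* of $G$ at $x$ is defined recursively. A leaf has its location as its only outcome. Suppose agent $i$ chooses among subgames $G_1,\dots,G_m$. Then $a\in G(x)$ if, for some selection $a_h\in G_h(x)$, the point $a$ is one of the $a_h$ closest to $x_i$. These are the outcomes of the pure subgame-perfect equilibria, with no restriction on tie-breaking.

**Definition 3 (Implementation).** A game $G$ *$\varepsilon$-implements* $f$ if $|a-f(x)|\le\varepsilon$ for every $x\in D$ and every $a\in G(x)$. The rule is *implementable* if such a game exists for every $\varepsilon>0$. It is *exactly implementable* if one exists for $\varepsilon=0$.

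A game has finitely many leaves, so an error is unavoidable for rules with infinite range.

### 3.2 Offers

We write $G\vee_iH$ for the game in which $i$ chooses between $G$ and $H$. Passing from $G$ to $G\vee_iH$ is called *offering $H$ to $i$*. A location is identified with the one-leaf game.

**Observation 1.**

(a) If every leaf $c$ of $G$ is replaced by a game $H_c$, all new outcomes at $x$ lie in $\bigcup_cH_c(x)$. If $H_c(x)=\{c\}$ for all $c$, the outcomes at $x$ are unchanged.

(b) For all $x'$ sufficiently near $x$, we have $G(x')\subseteq G(x)$.

(c) At a unanimous profile, the outcomes are the leaves closest to the common peak.

Each part follows by induction on the tree. For (b), note that strict comparisons among finitely many leaves survive small changes of the peaks.

## 4 Warm-Up: Announcements and Claims

With two agents, three moves suffice to implement the average.

**Proposition 2.** For $n=2$ and $d=1$, the standard average is exactly implementable on every finite domain.

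*Proof.* Agent 1 announces a profile $x$, and then agent 2 announces a profile $x'$. Let $y,y'$ be their averages, and put
$$I=\{a:|a-x_1|\le|y-x_1|\},\qquad I'=\{a:|a-x'_2|\le|y'-x'_2|\}.$$
If $I$ and $I'$ meet, the game ends at a common point.

Otherwise suppose $|x_1-x_2|\ge|x'_1-x'_2|$; the other case is symmetric. The interval $B=\{a:|a-x'_1|\le|y'-x'_1|\}$ is no longer than $I$ and contains $y'\notin I$. Hence there is a point $c\in I\setminus B$. Let agent 1 choose between $c$ and $y'$. If $x$ is the true profile, the outcome is in $I$. If $x'$ is the true profile, the outcome is $y'\in I'$.

By announcing the truth, each agent thus secures a distance of at most half the gap between the peaks. Only the midpoint gives this to both. ∎

The same reasoning works whenever conflicting announcements can be settled.

**Definition 4 (Claim).** A *claim* $(x,i,I)$ consists of a profile $x\in D$, a claimant $i$, and an open ball $I$ centered at $x_i$. It is *valid* if $f(x)\in I$. A game *honors* it if $G(x)\subseteq I$.

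We will often use two facts. The game $G\vee_iH$ honors every claim that both $G$ and $H$ honor. It also honors every claim of agent $i$ that at least one of them honors.

**Lemma 3.** Let $f$ be continuous. Let $D_1,\dots,D_n\subseteq D$ be compact sets with $f(x)\in\operatorname{conv}\{x_i:x\in D_i\}$ for all $x\in D$. Suppose that every family of valid claims $(x^i,i,I_i)$ with distinct claimants and $x^i\in D_i$ is honored by some game. Then $f$ is implementable, using only the leaves of those games.

*Proof.* Ignore agents with $D_i=\emptyset$. For each tuple $(x^i)\in\prod_iD_i$, the hypothesis gives a game such that, for every $i$,
$$|a-x_i|^2<|f(x)-x_i|^2+\varepsilon^2\tag{1}$$
holds for $x=x^i$ and all outcomes $a$ at $x$. By Observation 1(b) and continuity, (1) persists for $x$ in an open neighborhood $V_i$ of $x^i$.

The boxes $\prod_iV_i$ cover the compact set $\prod_iD_i$. By the Lebesgue number lemma, each $D_i$ has a finite partition such that every product of cells lies in one box. Let the agents announce in turn one cell each, and then play the game of such a box.

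Let $x$ be the true profile. If $x\in D_i$, agent $i$ can secure (1) by announcing the cell containing $x$, whatever the others announce. So every outcome $a$ satisfies (1) for all these agents. Write $f(x)=\sum_i\mu_ix_i$ as a convex combination of their peaks. Then
$$|a-f(x)|^2=\sum_i\mu_i\bigl(|a-x_i|^2-|f(x)-x_i|^2\bigr)<\varepsilon^2.\qquad∎$$

## 5 Implementation in Two or More Dimensions

**Theorem 4.** Let $d\ge2$. Every unanimous rule on a finite domain is exactly implementable. Every continuous efficient rule on a compact domain is implementable.

In particular, on any finite domain, backward induction attains the exact optimum of the social cost or of the maximum cost.

Let $K$ be a finite set of non-unanimous profiles. For $x\in K$ and a location $u$, say that $(x,u)$ can be *isolated in $K$* if the following holds: for every $M$, some game has the single outcome $u$ at $x$, and only outcomes of norm greater than $M$ at the other profiles of $K$. We prove that every pair can be isolated, first for $u$ in a distant strip and then everywhere.

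Let $Z$ be the set of all peaks occurring in $K$. Place the origin off all lines through two points of $Z$. Choose orthonormal vectors $v,w$ such that the numbers $v\cdot z$, $z\in Z$, are distinct. Call $z$ *higher* than $z'$ if $v\cdot z>v\cdot z'$. Put
$$\Omega=\{Lw+\xi v:L>L_0,\ |\xi|<1\},\qquad \sigma_u(z)=\frac{v\cdot z-\xi}{L-w\cdot z}\quad\text{for }u=Lw+\xi v.$$
For large $L_0$, all denominators are positive, and $\sigma_u$ orders $Z$ by height for every $u\in\Omega$. Indeed, the numerator of $\sigma_u(z)-\sigma_u(z')$ is $L\,v\cdot(z-z')+O(1)$.

Differentiating $|u-z|^2$ gives two facts for $u\in\Omega$.

- Moving from $u$ in direction $w$ is bad for every peak in $Z$.
- A small step in direction $v+\tau w$ is good for peaks with $\sigma_u(z)>\tau$ and bad for those with $\sigma_u(z)<\tau$. A step in the opposite direction has the opposite effect.

Open sets below are relative to $\Omega$.

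**Lemma 5.** Let $J\subseteq K$. Suppose agent $i$ has the same peak $z$ throughout $J$, and every profile in $J$ contains a lower peak. Let $V\subseteq\Omega$ be open and connected, and let $a,b\in V$. Then one finite sequence of offers of points of $V$ turns the outcome $a$ into $b$ at every profile of $J$.

*Proof.* Given $c\in V$, take $\tau$ just below $\sigma_c(z)$. Let $e\in V$ be a small step from $c$ in direction $v+\tau w$. There is a neighborhood $W\subseteq V$ of $c$ such that the peak $z$ prefers $e$ to all of $W$, while every lower peak prefers all of $W$ to $e$.

For $a,b\in W$, offer $e$ to $i$, and then offer $b$ to every agent in turn. This turns $a$ into $b$ throughout $J$. Since $V$ is connected, any two of its points are joined by a finite chain of such neighborhoods. ∎

The lemma applies to any single profile, with $i$ its highest agent.

We also use *private offers*. If $(x,e)$ can be isolated in $K$, an offer of $e$ can be replaced by an offer of an isolating game. The effect at $x$ is the same. For large $M$, the offer is refused at every other profile of $K$.

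**Lemma 6.** For every $K'\subseteq K$, $x\in K'$ and $u\in\Omega$, the pair $(x,u)$ can be isolated in $K'$ by games with leaves in $\Omega$.

*Proof.* We use induction on $|K'|$. For $|K'|=1$, the leaf $u$ suffices, so let $|K'|\ge2$. Call $J\subseteq K'$ *removable* if, for all $u\in\Omega$ and $M$, some game with leaves in $\Omega$ has the single outcome $u$ on $K'\setminus J$ and only outcomes of norm greater than $M$ on $J$.

We first find a nonempty proper removable set. Let $z$ be the highest peak in $K'$. Let $i$ be an agent who has it at some profile, and put $J_0=\{x\in K':x_i=z\}$. Start from the leaf $u$.

- If $J_0\ne K'$, put $J=J_0$. Offer $i$ a small step $e$ from $u$ that is good for $z$ and bad for all lower peaks.
- If $J_0=K'$, take an agent $i'$ whose peak varies over $K'$. Let $z'$ be her lowest peak, and put $J=\{x\in K':x_{i'}=z'\}$. Offer $i'$ a small step $e$ that is good for $z'$ and bad for all higher peaks, including $z$.

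In both cases $J$ is a nonempty proper subset that does not depend on $u$. The offer is accepted exactly on $J$, and every profile of $J$ has an agent who prefers $u$ to $e$.

Now offer $a=u+hw$ to every agent in turn, with $h>0$ small. The outcome becomes $a$ on $J$ and remains $u$ elsewhere. Consider the open set of points of $\Omega$ that are worse than $u$ for every peak in $Z$. Let $V$ be its component containing the ray $\{u+sw:s>0\}$. Since $J\subseteq J_0$, Lemma 5 moves the outcome on $J$ arbitrarily far along this ray. All these offers are refused outside $J$. Thus $J$ is removable.

For $x\notin J$, take an isolating game for $K'\setminus J$ by induction. Replace each of its leaves by the corresponding game that removes $J$. By Observation 1(a), this isolates $(x,u)$ in $K'$.

Private offers of points of $\Omega$ are therefore available at every $x\notin J$. Starting from any leaf $u\in\Omega$, apply Lemma 5 with private offers to these profiles, one at a time. This shows that $K'\setminus J$ is removable too. The argument of the previous paragraph now applies to $x\in J$. ∎

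*Proof of Theorem 4.* Let $D$ be finite, and let $K$ consist of its non-unanimous profiles. Call $u$ *free* if $(x,u)$ can be isolated in $K$ for all $x\in K$. Say that $u$ *escapes* if, at each $x\in K$, finite sequences of offers of free points can turn $u$ into points of arbitrarily large norm.

An escaping point $u$ is free: start from the leaf $u$ and make those offers privately at every profile but one. Making them at every profile gives a game that has $u$ as a leaf and only distant outcomes on $K$.

By Lemmas 5 and 6, all points of $\Omega$ escape. So does every point of sufficiently large norm, because every agent prefers a fixed point of $\Omega$ to it.

Each profile in $K$ has two peaks $z,z'$ that are not collinear with the origin. By compactness, there is $\delta>0$, common to all profiles in $K$, such that
$$\max\{|z|-z\cdot\theta,\ |z'|-z'\cdot\theta\}\ge2\delta\quad\text{for all unit vectors }\theta.$$
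Given $u=|u|\theta$, suppose $z$ attains the maximum. Then
$$|z|+|u-z|\ge|z|+(u-z)\cdot\theta\ge|u|+2\delta.$$
Hence $u\neq z$, and the agent at $z$ prefers some point of norm greater than $|u|+\delta$ to $u$. This step can be repeated. Consequently, if all points of norm greater than $R$ are free, all points of norm greater than $R-\delta$ escape. After finitely many decreases of $R$, every point escapes.

For each $x\in K$, take a game isolating $(x,f(x))$ with large $M$. For each unanimous profile in $D$, take a game that has its peak as a leaf and only distant outcomes on $K$. Let agent 1 choose among all these games. The outcome is $f(x)$ on $K$, and also at unanimous profiles by Observation 1(c).

For the second statement, any family of $n$ valid claims is honored by a game that exactly implements $f$ on their profiles. Apply Lemma 3 with $D_i=D$. ∎

## 6 Implementation on the Line

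From now on $d=1$, and the leaves are real numbers. Here a real obstruction appears.

**Definition 5 (Blocking Cover).** A *blocking cover* for $f$ consists of profiles $x^1,\dots,x^k\in D$ and intervals $B_j=[z_j-r_j,z_j+r_j]$, with $k\ge1$, $r_j>0$ and union $U$, such that:

- **(B1)** $f(x^j)\notin B_j$ for every $j$;
- **(B2)** the sets $S_j=\{i:x^j_i\ne z_j\}$ are pairwise disjoint;
- **(B3)** at $x^j$, every agent prefers every point of $B_j$ to every point outside $U$.

At $x^j$, everyone outside $S_j$ regards $B_j$ as the set of best locations, and yet the rule avoids it. In this sense $S_j$ vetoes $B_j$. Together the coalitions veto all of $U$, although by (B3) nobody wants to leave it.

**Example 1.** The center with four agents has the following blocking cover, with $U=[0,1]$.

| $x^j$ | $B_j$ | $f(x^j)$ |
|---|---|---|
| $(.5,.15,.15,.15)$ | $[0,.3]$ | $.325$ |
| $(.4,.65,.4,.4)$ | $[.3,.5]$ | $.525$ |
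| $(.6,.6,.35,.6)$ | $[.5,.7]$ | $.475$ |
| $(.85,.85,.85,.5)$ | $[.7,1]$ | $.675$ |

**Theorem 7.** Let $D\subseteq[0,1]^n$ be compact, and let $f$ be continuous and efficient. Then $f$ is implementable if and only if it has no blocking cover. In that case, leaves in $(-1,2)$ suffice.

### 6.1 Necessity

**Proposition 8.** An efficient rule with a blocking cover is not implementable.

*Proof.* We show by induction on the tree that if $G$ has a leaf in $U$, then $G(x^j)\subseteq B_j$ for some $j$. This is clear for a leaf. Otherwise, let $i$ move at the root, and assign such an index to every child that has a leaf in $U$.

If some assigned index $j$ has $i\notin S_j$, then at $x^j$ agent $i$ is at the center of $B_j$ and can obtain a point of it. So $G(x^j)\subseteq B_j$.

If not, (B2) shows that all assigned indices equal a single $j$. At $x^j$, every child then yields a point of $B_j$ or a point outside $U$. By (B3), again $G(x^j)\subseteq B_j$.

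By (B1), a game that $\varepsilon$-implements $f$ for small $\varepsilon$ therefore has no leaf in $U$. On the other hand, by (B3), $U$ contains an interval centered at each peak of $x^1$ and containing $B_1$. By efficiency, $f(x^1)$ is interior to $U$. This is a contradiction for small $\varepsilon$. ∎

### 6.2 Sufficiency

We apply Lemma 3 with $D_i$ the set of profiles at which $i$ is leftmost or rightmost.

Claims at unanimous profiles can be set aside. Given a game $G$ and a unanimous profile with peak $z$, start from the leaf $z$ and offer $G$ to every agent in turn. The new game honors every claim that $G$ honors. By Observation 1(c), it also yields $z$ at that profile.

So consider valid claims $(x^j,p_j,I_j)$, $j\in K$, at non-unanimous profiles. The claimants $p_j$ are distinct, and $t_j=x^j_{p_j}$ is an extreme peak of $x^j$. Choose $\gamma$ such that $\gamma+\mathbb Q$ contains none of the peaks involved, and put
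$$\Gamma=(\gamma+\mathbb Q)\cap(-1,2).$$
No agent is indifferent between two points of $\Gamma$. In this subsection all leaves are taken from $\Gamma$, so a game $\alpha$ has a unique outcome $\alpha_j$ at $x^j$. We assume that no such game honors all the claims, and construct a blocking cover.

Pass to a minimal family that cannot be honored. Then $|K|\ge2$. For $J\subseteq K\setminus\{j\}$, define
$$F_j(J)=\{\alpha_j:\alpha\text{ honors all claims in }J\},$$
and put $C_j=F_j(K\setminus\{j\})$ and $E_{jl}=F_j(K\setminus\{j,l\})$.

One claim at a time, enlarge the radius of $I_j$ to the distance from $t_j$ to $C_j$. The claims stay valid, and they still form a minimal family that cannot be honored. Later enlargements only increase $C_j$ while keeping it disjoint from $I_j$. So in the end, the radius of every $I_j$ equals the distance from $t_j$ to $C_j$.

**Lemma 9.** Let $e\in\Gamma$. Suppose that for each $l\in J$, agent $p_l$ at $x^j$ prefers $e$ to some point of $F_j(J)$. Then $e\in F_j(J)$. In particular, $F_j(J)$ contains every point of $\Gamma$ between two of its points.

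*Proof.* Start from the leaf $e$. For each $l\in J$ in turn, offer $p_l$ a game that honors $J$ and that she refuses at $x^j$. Her claim is honored from that step onward, and the outcome at $x^j$ stays $e$. For the last statement, every agent prefers an intermediate point to at least one of the two endpoints. ∎

**Lemma 10.** For each $j$, all claimants $p_l$ with $l\ne j$ have the same peak $z_j$ at $x^j$. There is a nondegenerate closed interval $B_j\subset(-1,2)$, centered at $z_j$, disjoint from $I_j$ and sharing an endpoint $y_j$ with it, such that
$$\Gamma\cap\operatorname{int}B_j\subseteq C_j\subseteq B_j.$$
Moreover, each $E_{jl}$ contains all points of $\Gamma$ in a neighborhood of $B_j$.

*Proof.* By symmetry, let $t_j$ be the rightmost peak, and write $I_j=(y_j,2t_j-y_j)$. Letting $p_l$ choose between two games shows the following.

> (∗) If $c\in C_j$, $e\in E_{jl}$, and $p_l$ prefers $e$ to $c$ at $x^j$, then $e\in C_j$.

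By minimality, $E_{jl}$ meets $I_j$. Every agent prefers every point of $I_j$ to every point on the right of $I_j$. Thus (∗) forces $C_j$ to lie on the left of $I_j$, and $\sup C_j=y_j$.

Since $C_j\subseteq E_{jl}$, Lemma 9 gives $\Gamma\cap(y_j,y_j+\eta)\subseteq E_{jl}$ for some small $\eta>0$. By (∗), it follows that $x^j_{p_l}\le(c+y_j)/2$ for all $c\in C_j$. Put
$$z_j=\max_{l\ne j}x^j_{p_l},\qquad b_j=2z_j-y_j,\qquad B_j=[b_j,y_j].$$
Then $C_j\subseteq B_j$. As $C_j\ne\emptyset$ and $z_j\notin\Gamma$, we have $0\le z_j<y_j<t_j\le1$, and so $b_j>-1$.

All other claimants prefer a given interior point of $B_j$ to points sufficiently close to $y_j$. Hence Lemma 9 gives $\Gamma\cap\operatorname{int}B_j\subseteq C_j$. In the same way, it gives $\Gamma\cap(b_j-\eta,y_j+\eta)\subseteq E_{jl}$.

Finally, if $x^j_{p_l}<z_j$, then $p_l$ prefers points just left of $b_j$ to points just left of $y_j$. By (∗), the former belong to $C_j$, a contradiction. ∎

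We call $y_j$ the *near end* of $B_j$, and its other endpoint the *far end*.

**Lemma 11.** $|K|\ge3$.

*Proof.* Suppose $K=\{1,2\}$. One-leaf games show that $\Gamma\cap I_2\subseteq B_1$ and $\Gamma\cap I_1\subseteq B_2$. Number the claims so that $I_2$ lies left of $I_1$. Writing $x=x^1$, $x'=x^2$, $p=p_1$ and $q=p_2$, we have
$$x_q<y_1<x_p,\qquad x'_q<y_2<x'_p,\qquad y_2\le y_1.$$
By validity, $f(x)>f(x')$, so $x\ne x'$. Put $m=(y_1+y_2)/2$.

A game with outcome pair $(e,u)$, where $e>y_1$ and $u\in I_2$, contradicts $C_1\subseteq B_1$. We construct such a game, or its mirror image obtained by reflecting the line and exchanging the claims.

Suppose first that $x_i>x'_i$ for some $i$. Pick $c\in\Gamma\cap(x'_i,x_i)$ with $c\ne m$; by symmetry, $c>m$. Take $u\in I_2$ near $y_2$ and let $i$ choose between $2c-u$ and $u$. The pair $(2c-u,u)$ is as required.

We may therefore assume $x\le x'$ coordinatewise. It suffices to find a fixed $e$ with
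$$2x'_p-y_2<2x_p-e\tag{2}$$
such that $(e,u)$ is attainable for points $u\in I_2$ arbitrarily close to $y_2$. Indeed, offer $p$ a point $e'$ just above $2x'_p-y_2$. She accepts it at $x$, refuses it at $x'$ when $u$ is close enough to $y_2$, and $e'>y_1$.

*Case 1: $y_1=y_2$, $x_p=x'_p$ and $x_q=x'_q$.* Some agent has $x_i<x'_i$, and by symmetry $x_i<m$. Choose $e$ with
$$x_i<(e+m)/2<\min\{x'_i,m\}.$$
Her choice between $e$ and a point $u$ just below $m$ gives $(e,u)$. Here (2) says $e<m$, which holds.

*Case 2: otherwise.* Take a game honoring claim 2 whose outcome at $x$ is just below $y_1$, and offer $p$ a point just below $y_2$. She takes the larger value at both profiles. So pairs $(c,u)$ with $u\in I_2$ are attainable arbitrarily close to $(y_1,y_2)$.

Suppose $x_q<x'_q$ or $y_2<y_1$. Then points $e$ just above $2x_q-y_1$ are interior to $B_1$ and outside $I_2$. Offering such a point to $q$ gives $(e,u)$. We can satisfy (2) provided that
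$$m>x_q+x'_p-x_p.\tag{A}$$
The mirror argument is available if $x_p<x'_p$ or $y_2<y_1$. It succeeds provided that
$$m<x_q+x'_p-x'_q.\tag{A$'$}$$
Since $x'_q<x_p$, at least one of (A) and (A′) holds. So we are done if both arguments are available. If only the first is available, then $x_p=x'_p$, and (A) is the true statement $m>x_q$. If only the second is available, then $x_q=x'_q$, and (A′) is the true statement $m<x'_p$. ∎

With a third claimant, outcomes can be adjusted almost independently.

**Lemma 12.** Let $\eta>0$.

(a) For $c\in\Gamma\cap\operatorname{int}B_j$, some game $\alpha$ has $\alpha_j=c$ and, for all $l\ne j$, has $\alpha_l\in I_l$ within $\eta$ of $y_l$.

(b) A game with $\alpha_l\notin B_l$ for all $l$ honors none of the claims.

(c) Given $j\ne l$, prescribe an end of $B_j$ and an end of $B_l$. Some game honors all claims other than $j,l$, and has $\alpha_j\in B_j$ and $\alpha_l\notin B_l$ within $\eta$ of the prescribed ends.

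*Proof.* By Lemma 10, at each $x^h$ with $h\ne m$, agent $p_m$ chooses the value closer to $z_h$.

(a) Start with a game that has $\alpha_j=c$ and honors the other claims. For each $l\ne j$, choose $m\notin\{j,l\}$. By Lemma 10 for $E_{lm}$, some game $\beta$ honors every claim except $m$ and has $\beta_l$ within $\eta$ of $y_l$. Offer it to $p_m$. Coordinates $j$ and $m$ do not change. Every other coordinate $h$ takes the value closer to $y_h$.

(b) Suppose $\alpha$ honors claim $m$. By (a), some $\beta$ honors all the other claims, with $\beta_l$ closer to $z_l$ than $\alpha_l$ for every $l\ne m$. Then $\alpha\vee_{p_m}\beta$ honors all the claims, a contradiction.

(c) Take $\alpha$ from (a), with $\alpha_j$ near the prescribed end. This suffices if the near end of $B_l$ is prescribed.

Otherwise, take a second game $\beta$ from (a), with $\beta_j$ between $z_j$ and $y_j$ and farther from $z_j$ than $\alpha_j$. Choose $e$ just outside the far end of $B_l$, closer to $z_l$ than both $\alpha_l$ and $\beta_l$. Starting from the leaf $e$, offer $\beta$ to each $p_m$ with $m\notin\{j,l\}$, and then to $p_j$.

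The resulting game honors the claims other than $j,l$ and yields $e$ at $x^l$. At $x^j$, its outcome is at least as good for $p_j$ as $\beta_j$, and hence is farther from $z_j$ than $\alpha_j$. Finally, offer $\alpha$ to some $p_m$ with $m\notin\{j,l\}$. Coordinate $j$ becomes $\alpha_j$, and coordinate $l$ remains $e$. ∎

*Proof of Theorem 7.* It remains to check that the profiles $x^j$ and intervals $B_j$ form a blocking cover. Condition (B1) holds because $f(x^j)\in I_j$.

For (B2), suppose $i\in S_j\cap S_l$ with $j\neq l$. Then $i$ has a better and a worse end of $B_j$ at $x^j$, and likewise of $B_l$ at $x^l$. By Lemma 12(c), choose $\alpha$ with $\alpha_j$ just inside her worse end and $\alpha_l$ just outside her better end. Choose $\beta$ with the roles of $j$ and $l$ exchanged. The game $\alpha\vee_i\beta$ avoids $B_h$ at every $x^h$, and it honors a third claim. This contradicts Lemma 12(b).

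Suppose (B3) fails for $j$ and $i$. Then $i\in S_j$. Let $X$ be the open interval of points that she prefers, at $x^j$, to her worse end of $B_j$. Since $U$ is closed, $X\not\subseteq U$. As $X$ contains her peak and $U$ is a compact subset of $(-1,2)$, there is a point $e\in(\Gamma\cap X)\setminus U$.

Choose $c\in\Gamma\cap\operatorname{int}B_j$ that she finds worse than $e$. By Lemma 12(a), some $\alpha$ has $\alpha_j=c$ and honors the other claims, with each $\alpha_l$ closer to $z_l$ than $e$. Offer $e$ to $i$. She accepts at $x^j$. At every other $x^l$ her peak is $z_l$ by (B2), so she refuses. Thus $e\in C_j\subseteq U$, a contradiction. ∎

## 7 Implementable OWAs

Call a rule on $[0,1]^n$ *regular* if it is continuous, unanimous and nondecreasing in each peak, and if there are numbers $\rho_s,\lambda_s$ with the following property. Whenever $s$ agents are at $t$ and the others are at $z$,
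$$f(x)=\begin{cases}z+\rho_s(t-z)&\text{if }t>z,\\ z+\lambda_s(t-z)&\text{if }t<z.\end{cases}$$
These numbers measure how far $s$ agents pull the facility to the right and to the left. Regular rules are efficient. Every OWA is regular, with
$$\rho_s=w_{n-s+1}+\dots+w_n,\qquad\lambda_s=w_1+\dots+w_s.$$
Maximizing over partitions of $a$ into positive integers, define
$$P(a)=\max_{s_1+\dots+s_h=a}\ \prod_k(1+\rho_{s_k}),\qquad Q(a)=\max_{s_1+\dots+s_h=a}\ \prod_k(1+\lambda_{s_k}),$$
with $P(0)=Q(0)=1$.

**Theorem 13.** A regular rule, and in particular an OWA, is implementable on the line if and only if
$$\frac1{P(a)}+\frac1{Q(n-a)}\ge1\qquad\text{for all }a=0,\dots,n.\tag{3}$$

*Proof.* For the if direction, suppose a blocking cover exists. The intervals in one connected component of $U$ again form a blocking cover. So assume $U$ is an interval, and use coordinates in which $U=[0,1]$.

Call $j$ a *right* index if $f(x^j)>z_j+r_j$, and a *left* index otherwise. For a right index, let $t=\max_ix^j_i$. Monotonicity and (B3) give, respectively,
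$$r_j<\rho_{|S_j|}(t-z_j),\qquad 2t-(z_j-r_j)\le1.$$
Therefore $2r_j<\rho_{|S_j|}(1-z_j-r_j)$, which is equivalent to
$$\int_{B_j}\frac{dy}{1-y}<\log\bigl(1+\rho_{|S_j|}\bigr).$$

Let $a$ and $b$ be the sums of $|S_j|$ over right and left indices. By (B2), $a+b\le n$. The integral of $1/(1-y)$ over a subset of $[0,1)$ of length $\ell$ is at least $-\log(1-\ell)$. So the right intervals cover length at most $1-1/P(a)$, and strictly less if there are any. The same holds for the left intervals and $1-1/Q(b)$. Together they cover $U$, so $1/P(a)+1/Q(b)<1$. Since $Q$ is nondecreasing, (3) fails.

For the only-if direction, take partitions of $a$ and $n-a$ witnessing the failure of (3), and assign disjoint coalitions to their parts. Discard parts with zero pull. Replace each remaining pull by a slightly smaller positive number, so that the resulting products $P',Q'$ still satisfy $1/P'+1/Q'<1$.

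Let $\rho'_1,\dots,\rho'_h$ be the reduced right pulls. Put
$$L_0=1,\qquad L_k=\frac{L_{k-1}}{1+\rho'_k},\qquad B_k=[1-L_{k-1},\,1-L_k].$$
In $x^k$, place the $k$-th coalition at $t_k=1-L_{k-1}/2$ and everyone else at the center $z_k$ of $B_k$. Then $t_k-z_k=L_k/2$, and the radius of $B_k$ is $\rho'_kL_k/2$. This gives (B1). Every point that some agent finds at least as good as some point of $B_k$ lies in $[1-L_{k-1},1]$.

These intervals cover $[0,1-1/P']$, and the mirror construction covers $[1/Q',1]$. Hence $U=[0,1]$, and (B3) holds. We have a blocking cover, and Theorem 7 applies. ∎

**Corollary 14.** The following hold on the line.

(a) A regular rule with $\rho_s,\lambda_s\le s/n$ for all $s\le n/2$ is implementable. This includes the standard average and all trimmed means.

(b) The center is implementable if and only if $n\le3$.

(c) For $1<p<\infty$, the minimizer of $\sum_i|x_i-y|^p$ is implementable for every $n$ if and only if $p\le2$.

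*Proof.* (a) Use $\prod_k(1+c_k)^{-1}\ge1-\sum_kc_k$ for $c_k\ge0$. If all parts have size at most $n/2$, the pulls sum to at most one, and (3) follows. Otherwise, the single large part contributes a factor of at most 2. Let $c$ and $c'$ be the sums of the remaining pulls on its side and on the other side. Then $c+c'<1/2$, and the left side of (3) is at least $(1-c)/2+(1-c')>1$. A trimmed mean has $\rho_s=\lambda_s=\max\{s-k,0\}/(n-2k)\le s/n$ for $s\le n/2$.

(b) Here $P(a)=Q(a)=(3/2)^a$ for $a<n$. Condition (3) holds for $n=2,3$, and fails at $a=2$ for $n\ge4$.

(c) The first-order condition shows that the minimizer is regular, with
$$\rho_s=\lambda_s=\frac{s^{1/(p-1)}}{s^{1/(p-1)}+(n-s)^{1/(p-1)}}.$$
For $p\le2$, part (a) applies. For $p>2$, we have $n\rho_1\to\infty$, so partitions into singletons violate (3) at $a=\lfloor n/2\rfloor$ for large $n$. ∎

Threats outside the street cannot be dispensed with.

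**Proposition 15.** An OWA that is implementable with all leaves in $[0,1]$ is an order statistic.

*Proof.* Otherwise $c=\rho_s\in(0,1)$ for some $s$. Fix a coalition $S$ of size $s$, and place everyone else at 0. Let $S$ be at 1 in $x$, and at $t=(1+c)/2$ in $x'$. Put $B=[c-\varepsilon,1]$.

We show by induction that $G(x)\subseteq B$ implies $G(x')\subseteq B$. If the mover is outside $S$, the premise holds for every child. If she is in $S$, it holds for some child, and at $x'$ she prefers all of $B$ to the rest of $[0,1]$. In both cases the conclusion follows.

An $\varepsilon$-implementing game satisfies the premise. Hence $ct=f(x')\ge c-2\varepsilon$, which is false for small $\varepsilon$. ∎

## 8 Discussions and Concluding Remarks

The conflict between incentives and fairness found in [22] disappears under backward induction with threats beyond the ends of the street. The standard average is proportionally fair and obviously manipulable, and yet a finite deterministic game implements it to any precision.

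On the line, however, the protection of individuals has a limit. Individual fair share requires $\min\{w_1,w_n\}\ge1/n$ [22]. Applying (3) to singletons shows that implementability requires
$$\min\{w_1,w_n\}\le2^{1/\lfloor n/2\rfloor}-1\sim\frac{2\ln2}{n}.$$
A second dimension removes this upper bound.

Our assumptions matter. The agents know the profile, and subgame-perfect implementation can be sensitive to departures from this assumption [2]. The designer must be able to commit to undesirable locations off the equilibrium path. The constructions use the symmetry of distance-based preferences, and we make no claim for general single-peaked preferences.

Two questions remain open. First, apart from Proposition 2, the proofs give no useful bound on the length of the games, and a short protocol for the $n$-agent average would be of practical interest. Second, Proposition 15 concerns only OWAs, so the full class of rules implementable without leaving the street has yet to be determined.
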